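# THE SHAPE OF OPTIMAL POISSON DESIGNS FOR THE EXPECTED LOG-DETERMINANT IN POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the observation points of a linear model form a Poisson process, the classical D-optimal design maximises the expected determinant of the information matrix. We ask what replaces this design when the logarithm is taken before the expectation. We treat polynomial regression with $k\ge2$ coefficients on $[-1,1]$ and Poisson intensities of total mass $a$, conditionally on having at least $k$ observations. The optimal intensity is unique and is bounded by an explicit multiple of the arcsine law, to which it converges after normalisation as $a\to0$. As $a\to\infty$ it concentrates in $k$ clusters around the D-optimal points, and for $k\ge3$ the widest cluster has length $e^{-a/(2k)+o(a)}$. For $k=2$ the distance from a design point to the boundary is asymptotically log-uniform between $e^{-a}$ and $e^{-a/2}$. For $k=3$ the central cluster splits into two parts of asymptotically equal mass, each of these splits again, and so on through any fixed number of generations, at explicit exponential scales.

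## 1. Introduction

Consider the polynomial regression model
$$y_i=\sum_{j=1}^k\beta_jx_i^{j-1}+\varepsilon_i,\qquad x_i\in X=[-1,1],$$
where $k\ge2$ and the errors are independent and centred with a common variance. Put $f(x)=(1,x,\dots,x^{k-1})$. A measure $\mu$ on $X$ has information matrix $M(\mu)=\int f(x)^\top f(x)\,\mu(\mathrm dx)$. Guest [5] and Hoel [6] found the unique probability measure $\xi^*$ that maximises $\det M$, the *D-optimal design*. It gives mass $1/k$ to each zero $-1=z_1<\dots<z_k=1$ of $(1-x^2)L_{k-1}'(x)$, where $L_{k-1}$ is the Legendre polynomial.

Molchanov and Zuyev [10] introduced design problems in which the observation points form a Poisson process $\Pi$. Only its intensity measure $\mu$ can be chosen, subject to $\mu(X)=a$. They proved that
$$\mathbf E_\mu\det M(\Pi)=\det M(\mu),\tag{1.1}$$
so that $a\xi^*$ is optimal for the expected determinant.

For deterministic designs, $\det M$ and $\log\det M$ are the same criterion. Under an expectation they differ, and it is the logarithm that, for Gaussian errors, measures the entropy of the least squares estimator. Write $N=\Pi(X)$. Every design is singular on the event $\{N<k\}$, whose probability depends only on $a$. We therefore consider
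$$F(\mu)=\mathbf E_\mu\big[\log\det M(\Pi);\,N\ge k\big]\to\sup,\qquad\mu(X)=a,\tag{1.2}$$
and call a solution a *log-optimal design*. An atom produces repeated points and gives $F=-\infty$, so $a\xi^*$ is now as bad as possible. What takes its place?

We show that there is a unique solution $\mu_a$ and describe it as follows.

- For every $k$ and $a$, the measure $\mu_a/a$ is at most $\mathbf P\{N\ge k-1\}/\mathbf P\{N=k-1\}$ times the arcsine law. In particular it has a density (Theorem 3.1).
- As $a\to\infty$, its support lies in $k$ intervals shrinking to the points $z_i$. For $k\ge3$ the longest has length $e^{-a/(2k)+o(a)}$ (Theorem 4.1).
- For $k=2$ and $e^{-a}\le t\le e^{-a/2}$, the mass within distance $t$ of an endpoint is $a+\log t+O(\log a)$ (Theorem 5.3).
- For $k=3$, every fixed $j$ and large $a$, the central cluster resembles the $j$th stage of a Cantor set. It has $2^j$ pieces of asymptotically equal mass and of length $\exp\{-(1-2^{-j-1})a/3+o(a)\}$ (Theorem 6.1).

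We do not determine the inner structure of the end clusters for $k=3$, or of any cluster for $k\ge4$.

Apart from [10], the closest work known to us is that of Liu et al. [8]. They maximise an expected log-determinant with a prior under Poisson sampling and obtain a $(1-1/e)$-approximation algorithm, but do not study the shape of the optimum. The arcsine law is known in design theory as a limit for large degree [7] and as an optimum for logarithmically correlated errors [2]. Robustness against a misspecified model also leads to absolutely continuous designs [13], and it motivates random designs clustered around the classical points [12, 14]. In (1.2) the degree is fixed, the errors are independent and the model is correct. The spreading comes from random placement alone.

Our method is to regard the gradient of $F$ as the logarithmic potential of the zeros of a random polynomial. Section 2 proves the equivalence theorem for (1.2), and Section 3 deduces the arcsine bound. Section 4 locates the clusters. Sections 5 and 6 treat linear and quadratic regression. Throughout, $C$ and $c$ denote positive constants that do not depend on $a$ and may change from line to line.

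## 2. Equivalence theorem

Let $x_1,\dots,x_N$ be the points of $\Pi$, and let $V_S$ be the Vandermonde determinant of those with indices in $S$. By the Cauchy–Binet formula, $D(\Pi):=\det M(\Pi)=\sum_{|S|=k}V_S^2$, and
$$P_\Pi(x):=D(\Pi+\delta_x)=D(\Pi)+\sum_{|S|=k-1}V_S^2\prod_{i\in S}(x-x_i)^2.\tag{2.1}$$
Define
$$d(z)=\mathbf E_\mu\big[\log|P_\Pi(z)|;\,N\ge k-1\big],\qquad z\in\mathbb C.$$
On $X$ this is the expected first difference of [10], up to an additive constant. Our criterion violates the boundedness assumption of [10, Th. 4.1], so the optimality conditions need a separate proof.

**Theorem 2.1.** *For each $a>0$ there is a unique log-optimal design $\mu_a$. It is symmetric, has no atoms, and its support contains $\pm1$. For $\mu=\mu_a$ there is a finite constant $d^*$ such that*
$$\begin{cases}d(x)=d^*&\text{for all }x\in\operatorname{supp}\mu_a,\\ d(x)\le d^*&\text{for all }x\in X.\end{cases}\tag{2.2}$$
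*Moreover,*
$$d(\cos\theta)\le d^*+2(k-1)\,\mathbf P\{N\ge k-1\}\,|\operatorname{Im}\theta|,\qquad\theta\in\mathbb C.\tag{2.3}$$

*Proof.* Write $\mu=a\xi$ and $\pi_n=\mathbf P\{N=n\}$. Then $F(\mu)=\sum_{n\ge k}\pi_nF_n(\xi)$, where $F_n(\xi)$ is the mean of $\log D$ for $n$ independent points with law $\xi$. We have
$$k(k-1)\iint\log|x-y|\,\xi(\mathrm dx)\xi(\mathrm dy)=F_k(\xi)\le F_n(\xi)\le C+k\log n.\tag{2.4}$$
Thus $F(\mu)$ is finite exactly when $\xi$ has finite logarithmic energy, which excludes atoms. Replacing $M$ by $M+\varepsilon\,\mathrm{Id}$ gives weakly continuous functionals $F_n^\varepsilon$ that decrease to $F_n$ as $\varepsilon\downarrow0$. Hence $F$ is upper semicontinuous and attains its maximum.

We check concavity through second differences, as is done for matroid rank functions in [3]. For a positive definite matrix $A$, put $u_x=f(x)A^{-1/2}$ and $v_x=u_x/(1+|u_x|^2)^{1/2}$. Up to terms depending on at most one of $x$ and $y$, the function $\log\det(A+f(x)^\top f(x)+f(y)^\top f(y))$ equals
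$$\log(1-\langle v_x,v_y\rangle^2)=-\sum_{m\ge1}\langle v_x,v_y\rangle^{2m}/m.$$
This kernel is negative semidefinite. Conditioning on $n-2$ points shows that $F_n^\varepsilon$ has non-positive second derivative in every direction of total mass zero. So each $F_n$ is concave. The functional $F_k$ is strictly concave on probability measures of finite energy [11, Lemma I.1.8]. This gives uniqueness, and hence symmetry. If the support did not contain $\pm1$, a dilation would increase $F$.

Now let $a\xi$ be optimal and let $\nu$ be a probability measure with bounded density. As in (2.4), the mean of $\log D$ for $n$ independent points, each with law $\xi$ or $\nu$, is $O(\log n)$. We may therefore differentiate $F(a(1-t)\xi+at\nu)$ termwise at $t=0$. Since $n\pi_n=a\pi_{n-1}$, this gives
$$\int d\,\mathrm d\nu\le\int d\,\mathrm d\xi=:d^*.$$
Hence $d\le d^*$ Lebesgue-almost everywhere on $X$.

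The function $w^{2k-2}P_\Pi((w+w^{-1})/2)$ is a polynomial in $w$. In the unit disc, the logarithm of its modulus is at most the Poisson integral of its boundary values. Putting $w=e^{i\theta}$ and taking expectations gives (2.3) for $\operatorname{Im}\theta>0$, and by evenness for $\operatorname{Im}\theta<0$. For real $\theta$ it follows from the sub-mean inequality on small circles.

Thus $d\le d^*$ everywhere on $X$, with equality $\xi$-almost everywhere. By Fatou's lemma $d$ is upper semicontinuous, so equality holds on the whole support. ∎

From now on, probabilities and the function $d$ refer to $\mu_a$, and $\xi_a=\mu_a/a$.

## 3. Domination by the arcsine law

Let $\omega(\mathrm dx)=\pi^{-1}(1-x^2)^{-1/2}\,\mathrm dx$. When $N=k-1$, the zeros of $P_\Pi$ are the design points themselves. On the other hand, a potential cannot carry much mass where it attains its maximum. The following proof combines these facts in the spirit of de la Vallée Poussin's comparison theorem, see [11, Sect. IV.4].

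**Theorem 3.1.** *For every $k\ge2$ and $a>0$,*
$$\xi_a\le R_a\,\omega,\qquad\text{where}\quad R_a=\frac{\mathbf P\{N\ge k-1\}}{\mathbf P\{N=k-1\}}\le e^a.$$
*In particular, $\mu_a$ is absolutely continuous, and $\|\xi_a-\omega\|\le2a/k$ in the total variation norm.*

*Proof.* Let $\tilde\xi$ be the image of $\xi_a$ under $\arccos$, and let $\theta_0\in\operatorname{supp}\tilde\xi$. Denote by $Z(s)$ the expected number of zeros of $\theta\mapsto P_\Pi(\cos\theta)$ in the disc $|\theta-\theta_0|\le s$, counted with multiplicity on the event $\{N\ge k-1\}$. Jensen's formula, the equality $d(\cos\theta_0)=d^*$ and (2.3) give
$$\int_0^r\frac{Z(s)}s\,\mathrm ds=\frac1{2\pi}\int_0^{2\pi}d\big(\cos(\theta_0+re^{it})\big)\,\mathrm dt-d^*\le2(k-1)\,\mathbf P\{N\ge k-1\}\,\frac{2r}\pi.$$
On $\{N=k-1\}$, each $\arccos x_i$ is a zero of order at least two, by (2.1). Hence
$$Z(s)\ge2(k-1)\,\mathbf P\{N=k-1\}\,\tilde\xi([\theta_0-s,\theta_0+s]).$$
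It follows that
$$\liminf_{s\downarrow0}\frac{\tilde\xi([\theta_0-s,\theta_0+s])}{2s}\le\frac{R_a}\pi$$
at every point of the support. A Radon measure whose lower density is at most $b$ on its support is at most $b$ times Lebesgue measure [9, Lemma 2.13]. Thus $\xi_a\le R_a\omega$.

Finally, $R_a=\sum_{j\ge0}a^j(k-1)!/(k-1+j)!$ is at most $e^a$, and at most $(1-a/k)^{-1}$ if $a<k$. Since $\xi_a-\omega\le(1-R_a^{-1})\xi_a$, we obtain $\|\xi_a-\omega\|\le2(1-R_a^{-1})\le2a/k$. ∎

This bound lets us discard rare events despite the singularity of the logarithm.

**Corollary 3.2.** *For $a\ge1$, $x\in X$ and every event $A\subset\{N\ge k-1\}$,*
$$\mathbf E\big[|\log P_\Pi(x)|;A\big]\le C\big(a\mathbf P(A)+e^{-5a}\big).$$

*Proof.* Given $N$, the points are independent with law $\xi_a$. Let $\gamma$ be the smallest gap among $x,x_1,\dots,x_{k-1}$. By (2.1),
$$|\log P_\Pi(x)|\le C\big(1+N+\log_+(1/\gamma)\big).$$
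Theorem 3.1 gives $\mathbf P\{\gamma<t\mid N\}\le Ce^a\sqrt t$. So the excess of $\log_+(1/\gamma)$ over $12a$ has mean $O(e^{-5a})$. The same holds for the excess of $N$ over $7a$, because $\mathbf Ee^N\le e^{2a}$. ∎

## 4. Clusters at high intensity

In the rest of the paper $a\to\infty$. We write $A\lesssim B$ if $A\le e^{o(a)}B$, and $A\approx B$ if also $B\lesssim A$. We write $A\ll B$ if $A\le e^{-ca}B$ for all large $a$. Estimates are uniform over the indicated points and realisations. For $\zeta\in\mathbb C$ put
$$g_\zeta(x)=\log|x-\zeta|^2.$$

**Theorem 4.1.** *For large $a$, the support of $\mu_a$ is covered by disjoint closed intervals $J_1,\dots,J_k$ whose endpoints belong to it. The interval $J_i$ shrinks to $z_i$, and $\mu_a(J_i)=a/k+o(a)$. The lengths satisfy*
$$|J_1|=|J_k|\lesssim e^{-a/k}\qquad\text{and, if }k\ge3,\qquad\max_{1<i<k}|J_i|\approx e^{-a/(2k)}.$$

*Proof.* *Step 1: weak convergence.* By Jensen's inequality and (1.1),
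$$F(\mu_a)/\mathbf P\{N\ge k\}\le k\log a+\log\det M(\xi_a)+o(1).$$
Fix $\xi$ with bounded density, and let $M_n$ be the information matrix of $n$ independent points with law $\xi$. By concavity, $\log\det(M_n/n)$ is at least the average of $\log(V_S^2/k^k)$ over all $S$ with $|S|=k$. These averages are uniformly integrable, so Fatou's lemma gives
$$F_n(\xi)\ge k\log n+\log\det M(\xi)-o(1).$$
Since $F(\mu_a)\ge F(a\xi)$, we get $\liminf\det M(\xi_a)\ge\det M(\xi)$. Letting $\xi$ approach the unique maximiser $\xi^*$ shows that $\xi_a\to\xi^*$ weakly.

*Step 2: upper bounds.* Fejér's identity [4] states that
$$K^*(x):=f(x)M(\xi^*)^{-1}f(x)^\top=k-\frac{(1-x^2)L'_{k-1}(x)^2}{k-1}.$$
Choose disjoint closed intervals $U_i$ that are neighbourhoods of $z_i$ in $X$, with $(K^*)'\ne0$ on $U_1$ and $U_k$, and $(K^*)''<0$ on the others. Let $G$ be the event that $\Pi$ hits every $U_i$. By Step 1, $\mathbf P(G^c)\approx e^{-a/k}$.

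On $G$ we have $P_\Pi=D(\Pi)(1+K_\Pi)$, where $K_\Pi=fM(\Pi)^{-1}f^\top$, and $M(\Pi)\ge c\min_i\Pi(U_i)\,\mathrm{Id}$. Thus $aM(\Pi)^{-1}\mathbf 1_G$ is bounded in $L^2$, and it converges in probability to $M(\xi^*)^{-1}$. For $h=\mathbf E[\log(1+K_\Pi);G]$ it follows that $ah\to K^*$ in $C^4(X)$. By Corollary 3.2,
$$d=\text{const}+h+O(e^{-a/k+o(a)})\quad\text{on }X.$$
By (2.2), every support point $x$ satisfies $\max_Xh-h(x)\lesssim e^{-a/k}$. Hence the support approaches $\{z_1,\dots,z_k\}$.

Let $J_i$ be the convex hull of $U_i\cap\operatorname{supp}\mu_a$. The upper bounds on the lengths follow because $|h'|\ge c/a$ on $U_1$ and $U_k$, and $h''\le-c/a$ on the other $U_i$.

*Step 3: one empty cluster.* Let $k\ge3$ and $w=\max_i|J_i|$. Let $B$ be the event that exactly one $J_i$ is empty and none contains more than $4a$ points, and put $B_i=B\cap\{\Pi(J_i)>0\}$. Then
$$\mathbf P(B_i)\approx\mathbf P(B)\approx e^{-a/k},\qquad\mathbf P\big((G\cup B)^c\big)\lesssim e^{-2a/k}.$$
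On $B$, the leading coefficient $A_\Pi$ of $P_\Pi$ lies between $c$ and $Ca^{k-1}$. Every $V_S^2$ that involves two points of one cluster is $O(w^2)$. By (2.1), the coefficients of $P_\Pi/A_\Pi$ are within $o(1)$ of those of $\prod(x-z_i)^2$, where the product is over the non-empty clusters. Since $P_\Pi\ge0$ on $\mathbb R$,
$$P_\Pi(x)=A_\Pi\prod_{i:\,\Pi(J_i)>0}|x-\zeta_i|^2,\qquad\operatorname{Im}\zeta_i\ge0,\quad\zeta_i=z_i+o(1).\tag{4.1}$$
On $B_i$ we have $P_\Pi(y)\lesssim w^2$ for $y\in J_i$, and so
$$|y-\zeta_i|\lesssim w,\qquad y\in J_i.\tag{4.2}$$

Fix $1<i<k$. The zeros $\zeta_l$ with $l\ne i$ stay away from $U_i$, so the derivatives of their contribution to $d$ there are $O(\mathbf P(B))$. Hence
$$d=h_i+\mathbf E[g_{\zeta_i};B_i]+O(e^{-2a/k+o(a)})\quad\text{on }U_i,\tag{4.3}$$
where $-h_i''\approx1$ and $|h_i'''|+|h_i''''|\le C$. Also $g_{\zeta_i}=\log P_\Pi+O(\log a)$ on $U_i$, so Corollary 3.2 gives
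$$\mathbf E\big[|g_{\zeta_i}(x)|;A\big]\le C\big(a\mathbf P(A)+e^{-5a}\big),\qquad x\in U_i,\ A\subset B_i.\tag{4.4}$$

*Step 4: lower bound.* Suppose that $w\ll e^{-a/(2k)}$ along a sequence of values of $a$. Take $r$ with $w\ll r\ll e^{-a/(2k)}$, and a support point $y\in J_i$ with $1<i<k$. By (4.2), the second difference of $g_{\zeta_i}$ at $y$ with step $r$ exceeds $1$ on $B_i$. Thus
$$d(y+r)+d(y-r)-2d(y)\ge\mathbf P(B_i)-e^{o(a)}(r^2+e^{-2a/k})>0,$$
contrary to (2.2). So $w\approx e^{-a/(2k)}$. The end clusters are shorter, so an interior cluster attains this length. ∎

## 5. Straight line regression

Let $k=2$. Then (2.1) becomes
$$P_\Pi(x)=N|x-\zeta|^2,\qquad\zeta=\bar x+is,\qquad s^2=\Big(1+\frac1N\Big)\sum_i(x_i-\bar x)^2,\tag{5.1}$$
where $\bar x$ is the sample mean. The slope of the least squares line fitted to a function $v$ at the points of $\Pi$ is
$$b_\Pi(v)=\frac{\sum_{i<j}(x_i-x_j)(v(x_i)-v(x_j))}{\sum_{i<j}(x_i-x_j)^2}.$$
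Under $\mu_a$ this slope is exactly unbiased for the average derivative of $v$, even if $v$ is not linear. For a different target, the population least squares fit, exact unbiasedness is obtained in [1] by dependent sampling.

**Proposition 5.1.** *Let $k=2$. For every $a>0$ and every Lipschitz function $v$ on $X$,*
$$\mathbf E[b_\Pi(v)\mid N\ge2]=\frac{v(1)-v(-1)}2.$$

*Proof.* Subtracting an affine function, assume that $v(\pm1)=0$. For small $|\varepsilon|$, the map $x\mapsto x+\varepsilon v(x)$ sends $X$ onto itself. It carries $\Pi$ to a Poisson process of the same total mass and changes $\log D$ by $2\varepsilon b_\Pi(v)+O(\varepsilon^2)$, uniformly in $\Pi$. By optimality, the linear term has mean zero. ∎

Both remaining theorems use the third difference
$$Tg=g(0)-3g(1/2)+3g(1)-g(3/2).$$
It annihilates quadratic polynomials, and $Tg\ge0$ whenever $g$ attains its maximum at both $0$ and $1$.

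**Lemma 5.2.** *Let $\zeta=u+is$. There are absolute constants $c,\kappa>0$ such that $Tg_\zeta\le-c|\zeta|^{-4}$ if $0.78\le u\le1.25$, and also if $u\ge1.25$ and $|s|\ge\kappa u$. For $|\zeta|\ge3$ one has $|Tg_\zeta|\le C|\zeta|^{-3}$.*

*Proof.* Put $q(x)=(x-u)^2$. Then $Tq=0$ and $T(q^2)=3(u-3/4)$.

In the first case, $q(1/2)$ and $q(3/2)$ lie in $[q(1),q(0)]$. Together with $Tq=0$, this gives $T(\varphi\circ q)\le0$ for every $\varphi$ that is concave on that interval. Taking $\varphi(z)=\log(z+s^2)+z^2/(2|\zeta|^4)$ yields
$$Tg_\zeta\le-\tfrac32\big(u-\tfrac34\big)|\zeta|^{-4}.$$
In the second case, the remainder in the expansion $g_\zeta=\log s^2+q/s^2-q^2/(2s^4)+\cdots$ has third derivative $O(u^3s^{-6})$ on $[0,3/2]$. Hence
$$Tg_\zeta=-\tfrac32\big(u-\tfrac34\big)s^{-4}+O(u^3s^{-6}),$$
which suffices for large $\kappa$. The last assertion follows from $|g_\zeta'''(x)|\le4|x-\zeta|^{-3}$. ∎

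**Theorem 5.3.** *Let $k=2$. Uniformly in $0<t\le1$,*
$$\mu_a([-1,-1+t])=\min\{(a+\log t)_+,\ a/2\}+O(\log a).$$
*Consequently, if $x$ has law $\xi_a$, then $-a^{-1}\log(1-|x|)$ converges in distribution to the uniform law on $[1/2,1]$.*

*Proof.* Translate $X$ to $[0,2]$ and put $\lambda(t)=\mu_a([0,t])$. This function is continuous, and $\lambda(1)=a/2$. Let $Y$ be the largest point of $\Pi$, with $Y=0$ if $N=0$. Events and expectations involving $\zeta$ are restricted to $N\ge1$. By (5.1), $\operatorname{Re}\zeta\ge0$ and $Y\le2|\zeta|$.

*Step 1: upper bound.* Apply Proposition 5.1 to $v(x)=\min(x,t)$. Its fitted slope is non-negative, and equals $1$ when $Y\le t$. So $\mathbf P\{Y\le t,\,N\ge2\}\le t/2$. A Poisson variable with mean at least $2$ is at least $2$ with probability greater than $1/2$. Therefore
$$e^{\lambda(t)-a}=\mathbf P\{Y\le t\}\le t\qquad\text{whenever }\lambda(t)\ge2.\tag{5.2}$$
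This proves the upper bound.

For the lower bound, fix a large constant $A$. It suffices to prove that
$$\lambda(t)\ge a+\log t-C\log a\tag{5.3}$$
at support points $t\le1$ with $\lambda(t)\ge A\log a$. Indeed, given any $t$ with $\lambda(t)<a/2$, we can apply (5.3) at the largest $t'$ with $\lambda(t')=\max\{\lambda(t),A\log a\}$. This is a support point, and $t'\ge t$.

Fix such a support point $t$ and write $\lambda=\lambda(t)$. By (5.2), $t\ge e^{-a}$, and $\mathbf P\{Y\le r\}\le r$ for all $r\ge t$.

*Step 2: the zero $\zeta$ is often small.* Since $0$ and $t$ are support points, $3d(t)-2d(0)-d(2t)\ge0$. The left-hand side equals $\mathbf E\Lambda$, where, with $z=t/\zeta$,
$$\Lambda=6\log|1-z|-2\log|1-2z|=-2\operatorname{Re}z+2(\operatorname{Re}z)^2-|z|^2+O(|z|^3)$$
as $z\to0$. Choose an absolute constant $Q\ge3$ such that $\Lambda\le-\operatorname{Re}z\le0$ when $|\zeta|\ge Qt$. We claim that
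$$\mathbf P\{|\zeta|<Qt\}\ge ct/a^2.\tag{5.4}$$
We may assume that this probability is below $1/6$. By symmetry, the event $\{\bar x\ge1,\ 1\le N\le2a\}$ has probability at least $1/3$, and $\operatorname{Re}z\ge ct/a$ on it. Corollary 3.2 now gives
$$0\le\mathbf E\Lambda\le-ct/a+Ca\,\mathbf P\{|\zeta|<Qt\}+Ce^{-5a},$$
which proves (5.4).

*Step 3: the barycentre of $\mu_a|_{[0,t]}$ is at most $0.8t$.* Suppose otherwise. Let $G$ now be the event that $[0,t]$ contains at least $\lambda/2$ points and that their average is at least $0.78t$. The Chernoff and Hoeffding inequalities give $\mathbf P(G^c)\le2e^{-c\lambda}$.

On $G$ we have $\bar x\ge0.78t$. If moreover $\bar x\ge1.25t$, then
$$s^2\ge\lambda(\bar x-t)^2/2\ge\lambda\bar x^2/50.$$
Lemma 5.2 shows that $Tg_{\zeta/t}\le0$ on $G$, and that $Tg_{\zeta/t}\le-c$ on $G\cap\{|\zeta|<Qt\}$.

The event $G$ is independent of $\Pi|_{(t,2]}$. Hence $\mathbf P(G^c\cap\{Y\le2Qt\})\le Cte^{-c\lambda}$, and on this event we use Corollary 3.2. On $\{Y>2Qt\}$ we have $|Tg_{\zeta/t}|\le C(t/Y)^3$, and
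$$\mathbf E\big[(t/Y)^3;\,G^c,\ Y>2Qt\big]\le Cte^{-c\lambda}$$
by independence and the bound $\mathbf P\{Y\le r\}\le r$. Since $|\zeta|<Qt$ implies $Y\le2Qt$, these estimates and (5.4) give
$$d(0)-3d(t/2)+3d(t)-d(3t/2)\le-ct/a^2+Cate^{-c\lambda}+Ce^{-5a}.$$
The right-hand side is negative for large $A$, contrary to (2.2).

*Step 4: conclusion.* By Step 3 and Markov's inequality, $\lambda(0.9t)\ge\lambda/9$. Put $N_1=\Pi([0,0.9t])$ and $N_2=\Pi((t,2])$. Then $s^2\ge(t/20)^2\min(N_1,N_2)$. Thus $|\zeta|<Qt$ implies both $Y\le2Qt$ and $\min(N_1,N_2)\le400Q^2$. Independence and (5.4) give
$$ct/a^2\le a^Ce^{-\lambda/9}\,2Qt+a^Ce^{\lambda-a},$$
with $C$ independent of $A$. For large $A$, the first term on the right is at most half of the left-hand side. This proves (5.3). ∎

## 6. Quadratic regression

Let $k=3$. The central cluster $J=J_2$ is symmetric about $0$. Put
$$w_j=\exp\{-(1-2^{-j-1})a/3\},\qquad j\ge-1.$$
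Thus $w_{-1}=1$, $w_0=e^{-a/6}$, $w_1=e^{-a/4}$, and $e^{-a/3}\ll w_j\ll w_{j-1}$ for each $j\ge0$. Constants and $o(a)$ terms may now depend on $j$.

**Theorem 6.1.** *Let $k=3$ and fix $j\ge0$. For all large $a$, the set $J\cap\operatorname{supp}\mu_a$ is covered by $2^j$ disjoint closed intervals whose endpoints belong to it, called the intervals of generation $j$. Each such interval $I$ satisfies*
$$\mu_a(I)=2^{-j}a/3+o(a),\qquad|I|\approx w_j,$$
*and contains exactly two intervals of generation $j+1$, one at each end. In particular, the number of connected components of $\operatorname{supp}\mu_a$ tends to infinity with $a$.*

The scales can be understood as follows. With probability about $w_j^2$, one end cluster is empty and all central points fall in $I$. The spread of these points must then make up for the missing cluster. This gain balances the quadratic loss from spreading when $|I|\approx w_j$.

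We first locate the zero $\zeta=\zeta_2$ of (4.1). On $B_2$, let $y_1,\dots,y_n$ be the points in $J$, and let $\zeta_0=\bar y+is$ be defined from them by (5.1). Put $\rho=e^{-a/7}$ and $\eta=a^2|J_1|\lesssim e^{-a/3}$.

**Lemma 6.2.** *On $B_2$, for real $x$ with $|x|\le\rho$,*
$$|x-\zeta|^2=(1+O(\rho))|x-\zeta_0|^2+O(\eta^2).\tag{6.1}$$
*Moreover, $\zeta-\zeta_0=O(\rho s+\eta)$.*

*Proof.* Let the non-empty end cluster contain $n'$ points. Sort the triples in $D(\Pi+\delta_x)$ by the number of their points in that cluster.

- Triples with one such point contribute $nn'|x-\zeta_0|^2(1+O(\rho))$, by (5.1).
- Triples with none contribute $O(a\rho^4)\,n|x-\zeta_0|^2$.
- The remaining triples contribute $O(\eta^2)$.

Since $|J|\ll\rho$, we have $A_\Pi=nn'(1+O(\rho))$. By (4.2), the other factor in (4.1) is $1+O(\rho)$. This proves (6.1).

Subtracting the instances of (6.1) at $x=\bar y\pm(s+\eta)$ gives $\operatorname{Re}\zeta=\bar y+O(\rho s+\eta)$. The instance at $x=\bar y$ then gives $\operatorname{Im}\zeta=s+O(\rho s+\eta)$. ∎

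*Proof of Theorem 6.1.* For an interval $I\subset J$ define
$$B_I=B_2\cap\{\Pi(J\setminus I)=0\},\qquad h_I=h_2+\mathbf E[g_\zeta;B_2\setminus B_I].$$
By (4.3),
$$d=h_I+\mathbf E[g_\zeta;B_I]+O(e^{-2a/3+o(a)})\quad\text{on }U_2.\tag{6.2}$$

We use induction on $j$. Assume that $J\cap\operatorname{supp}\mu_a$ is covered by $2^j$ disjoint intervals $I$ with endpoints in the support, the stated masses, and $|I|\ll w_{j-1}$. Assume also that on $\hat I=\{x:\operatorname{dist}(x,I)\le\sqrt{w_jw_{j-1}}\}$ the function $h_I$ is smooth and
$$-h_I''\approx1,\qquad|h_I'''|\lesssim w_{j-1}^{-1},\qquad|h_I''''|\lesssim w_{j-1}^{-2}.\tag{6.3}$$
For $j=0$ this holds with $I=J$, by Section 4.

Fix one such interval $I=[x_-,x_+]$. Put $\ell=|I|$, and let $m$ be the barycentre of $\mu_a|_I$. By independence,
$$p:=\mathbf P(B_I)\approx e^{-a/3}e^{-(1-2^{-j})a/3}=w_j^2,$$
so the error in (6.2) is $\ll p$. Given $B_I$, the process $\Pi|_I$ is a Poisson process conditioned on $1\le\Pi(I)\le4a$, an event whose probability tends to one.

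*Step 1: $\ell\approx w_j$.* By (4.4) and (6.2), $|d-h_I|\lesssim p$ on $\hat I$. Compare the midpoint of $I$ with its endpoints, where $d=d^*$. Since $-h_I''\approx1$, we get $\ell^2\lesssim p$.

If $\ell\ll w_j$ along a sequence, choose $r$ with $\ell+\eta\ll r\ll w_j$. By Lemma 6.2, $|x_+-\zeta|\ll r$ on $B_I$. As in Step 4 of Theorem 4.1, the second difference of $d$ at $x_+$ with step $r$ is then positive. This contradicts (2.2).

*Step 2: no support point lies within $\ell/20$ of $m$.* Suppose that $x'$ is such a point. Use the affine coordinate in which $x'$ is $1$ and the endpoint of $I$ farther from $x'$ is $0$. Its unit of length lies between $\ell/2$ and $\ell$.

By the Chernoff and Hoeffding inequalities, $|\bar y-m|\le\ell/20$ on $B_I$ outside an event of probability $\ll p$. When this inequality holds, Lemma 6.2 gives $|\operatorname{Re}\zeta-1|\le0.2+o(1)$ and $|\zeta|^2\le Ca$ in the new coordinate. Then $Tg_\zeta\le-c/a^2$ by Lemma 5.2.

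The exceptional event contributes $\ll p$ by (4.4), and $|Th_I|\lesssim\ell^3/w_{j-1}\ll p$ by (6.3). Hence $Td\le-cp/a^2<0$, contrary to (2.2).

It follows that $s_0^2:=\int_I(y-m)^2\,\mu_a(\mathrm dy)$ lies between $ca\ell^2$ and $a\ell^2$.

*Step 3: a smooth approximation of $d$.* Fix a small $\delta>0$ and put
$$E=B_I\cap\{|\bar y-m|\le\delta\ell,\ |s/s_0-1|\le\delta\},\qquad H=h_I+\mathbf E[g_\zeta;E].$$
Chernoff bounds for $n$, $\sum(y_i-m)/\ell$ and $\sum(y_i-m)^2/\ell^2$ give $\mathbf P(B_I\setminus E)\ll p$. By (4.4), $|d-H|\le\varepsilon\ell^2$ on $\hat I$, with $\varepsilon=e^{-ca}$ for some $c$ depending on $\delta$.

Let $\operatorname{dist}(x,I)\le\ell$, and write $\zeta=u+iv$. On $E$, Lemma 6.2 gives $u=m+O(\delta\ell)$ and $v=s_0(1+O(\delta))$. In particular $(x-u)^2/v^2=O(1/a)$. Therefore
$$g_\zeta'''(x)=4\operatorname{Re}(x-\zeta)^{-3}=-12(x-u)v^{-4}(1+O(1/a)),$$
$$g_\zeta''''(x)=-12\operatorname{Re}(x-\zeta)^{-4}=-12v^{-4}(1+O(1/a)).$$
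Put $\beta=12p/s_0^4\approx\ell^{-2}$. By (6.3), $|h_I'''|\ll\beta\ell$ and $|h_I''''|\ll\beta$. So, for large $a$ and these $x$,
$$|H''(x)|\lesssim1,\qquad H'''(x)=-\beta\big(x-m+O(\delta\ell)\big),\qquad H''''(x)=-\beta(1+O(\delta)).\tag{6.4}$$
The constants in $O(\cdot)$ here do not depend on $\delta$.

*Step 4: splitting into equal halves.* By (2.2), $H\le d^*+\varepsilon\ell^2$ on $\hat I$, and $H(x_\pm)\ge d^*-\varepsilon\ell^2$. Taylor's formula at $x_\pm$, with steps $\sqrt\varepsilon\,\ell$ in both directions, gives $|H'(x_\pm)|\ll\ell$.

Let $q$ be the cubic that matches the values and first derivatives of $H-d^*$ at $x_\pm$. Then $|q^{(i)}|\ll\ell^{2-i}$ on $I$ for $0\le i\le3$. By the Hermite remainder formula, $W=H-d^*-q$ satisfies
$$W(x)=-\frac\beta{24}(1+O(\delta))(x-x_-)^2(x-x_+)^2,\qquad x\in I.\tag{6.5}$$
At a support point $|W|\ll\ell^2$, so its distance from $\{x_-,x_+\}$ is $\ll\ell$. The support in $I$ thus has two parts. Their convex hulls $I_-\ni x_-$ and $I_+\ni x_+$ have lengths $\ll w_j$.

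Both $W$ and $W'$ vanish at $x_\pm$, so integration by parts gives
$$\int_I(x-x_-)(x_+-x)W'''(x)\,\mathrm dx=0.$$
By (6.4), this forces $m=(x_-+x_+)/2+O(\delta\ell)$. Since $\delta$ is arbitrary, $m$ is within $o(\ell)$ of the midpoint. Hence
$$\mu_a(I_\pm)=\big(\tfrac12+o(1)\big)\mu_a(I).$$
Formula (6.5) also gives $W''(x_\pm)=-\beta\ell^2(1+O(\delta))/12$, so that
$$-H''(x_\pm)\approx1.\tag{6.6}$$

*Step 5: the induction hypothesis for $I_\pm$.* The two cases are alike, so consider $I_+$. We have
$$h_{I_+}=h_I+\mathbf E[g_\zeta;B_I\setminus B_{I_+}].$$
On $B_I\setminus B_{I_+}$, some point $y$ of $\Pi$ lies in $I_-$. For $x\in\hat I_+$,
$$|x-\zeta_0|^2\ge(x-\bar y)^2+(y-\bar y)^2\ge(x-y)^2/2\ge c\ell^2.$$
By (6.1), $|x-\zeta|\ge c\ell$, so $|g_\zeta^{(i)}(x)|\le C\ell^{-i}$ for $1\le i\le4$. Thus $h_{I_+}$ is smooth on $\hat I_+$, with $|h_{I_+}'''|\lesssim w_j^{-1}$ and $|h_{I_+}''''|\lesssim w_j^{-2}$.

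For small $\delta$ we have $E\subset B_I\setminus B_{I_+}$, and therefore
$$|h_{I_+}''(x_+)-H''(x_+)|\le C\ell^{-2}\,\mathbf P(B_I\setminus E)\ll1.$$
The oscillation of $h_{I_+}''$ on $\hat I_+$ is $\lesssim|\hat I_+|/w_j\ll1$. By (6.6), $-h_{I_+}''\approx1$ on $\hat I_+$. This proves (6.3) for generation $j+1$ and completes the induction. ∎

**Remark 6.1.** Let $k=3$, and let $y$ and $y'$ be independent points drawn from $\mu_a|_J$, normalised. By Theorem 6.1, $-a^{-1}\log|y-y'|$ converges in distribution to $(1-2^{-\Gamma})/3$, where $\mathbf P\{\Gamma=j\}=2^{-j}$ for $j\ge1$. So the limit law on the logarithmic scale is discrete at the centre of the quadratic model, whereas it is continuous at the endpoints of the linear model.
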